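# Compound TCP with RED at a single bottleneck: when does queue averaging reduce latency?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Early Detection (RED) bases its decisions on a moving average of the queue size. From the local stability of a fluid model, Manjunath and Raina concluded that this averaging may not be beneficial, and proposed a threshold on the instantaneous queue instead. We determine what averaging is worth, measured by the buffer needed to keep the link busy.

We work in a stochastic, round-by-round window model. There are $N$ long-lived Compound TCP flows with a common round-trip time, sharing one link with a bandwidth-delay product of $D$ packets. Let $w=D/N$, and let $k\in[0,1)$ be the Compound exponent; $k=0$ includes TCP Reno. We let $D\to\infty$ with $N=D^{\nu+o(1)}$ and $(1-k)/(2-k)<\nu<1$, and prove bounds that match up to factors $D^{o(1)}$.

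RED without averaging needs a buffer of $Nw^k$ packets, and the threshold policy needs at least as much. Optimally tuned RED, with its average taken over earlier rounds, needs $\min\{Nw^k,w\sqrt N\}$ packets. Averaging therefore gains a power of $D$ exactly when $N$ exceeds $w^{2(1-k)}$ by a power of $D$. The best policy that cannot aim its signals at particular flows needs $\sqrt{Nw^{1+k}}$ packets, which is smaller than both throughout the range. A clipped proportional-integral controller attains this limit when $N\le w^{3(1-k)}$.

## I. Introduction

Standing queues in router buffers are a major source of delay in the Internet [2]. Active queue management (AQM) tries to shorten them by signalling congestion early. A queue that is too short runs empty and wastes capacity, so a policy should be judged by how short a queue it can hold while the link stays busy.

RED [3] signals with a probability that depends on an exponentially weighted average of the queue size. Manjunath and Raina [1] studied it with Compound TCP [4]. In their fluid model, removing the average enlarged the range of locally stable round-trip times (RTTs). This led them to a threshold policy with no memory. Local stability, however, does not determine how much queue a policy needs. It ignores the randomness of packet losses, and it leaves open whether an unstable system oscillates with a small amplitude or a large one.

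Earlier work addresses parts of this problem. Linearised analyses show that a steep drop profile destabilises RED, and that a sufficiently slow average can restore stability [5], [7]. They also motivated proportional-integral (PI) policies [6], [15]. Many-flow limits of RED were obtained in [8], [9], and a stability condition for such a limit in [10].

In the literature on buffer sizing, Appenzeller, Keslassy and McKeown [11] obtained the rule $D/\sqrt N$ by assuming that the windows are independent. Raina and Wischik [12] analysed fluid instabilities at that scale. Spang, Arslan and McKeown [13] proved bounds under assumptions on fairness and on the number of flows that see a loss, and left AQM as a direction for future work. Lautenschlaeger and Francini [14] traced synchronisation to the growth of the windows during one RTT. We know of no matching upper and lower bounds for RED in closed loop.

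We ask three questions.

1. How small can the queue be under RED, when its thresholds and averaging weight are chosen optimally?
2. How does the answer change when averaging is removed?
3. How far are these policies from the best possible one?

Section II describes a stochastic window model for one link and a common RTT. It also states Theorem 1, which answers all three questions up to factors $D^{o(1)}$ when windows and losses per RTT both grow as powers of $D$. Neither fairness nor independence of the windows is assumed. Section III treats RED with averaging. Its lower bound compares two copies of the system and shows that RED cannot dissipate the energy that random losses put into their difference. Section IV removes the average. Section V treats general policies, and Section VI concludes. Three supporting lemmas are proved in the Appendix.

## II. Models

### A. Compound TCP

Time is divided into rounds $t=0,1,\dots$, each lasting one RTT. Fix $\alpha>0$, $\beta\in(0,1)$ and $k\in[0,1)$, and write $\bar\beta=1-\beta$. Flow $i$ has a real-valued window $W_i(t)\ge1$. We say that it is *hit* in a round if it receives at least one congestion signal. Then

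$$
W_i(t+1)=\begin{cases}W_i(t)+\alpha W_i(t)^k,&\text{if flow $i$ is not hit},\\ \max\{\bar\beta W_i(t),1\},&\text{if flow $i$ is hit}.\end{cases}\tag{1}
$$

This is the window rule used in [1], with a floor of one packet. The default exponent of Compound is $k=3/4$. Reno has $k=0$, $\alpha=1$ and $\beta=1/2$. The initial windows are arbitrary and deterministic.

### B. Queue dynamics

The path holds $D$ packets, and the remaining packets in flight wait at the router. With $S(t)=\sum_iW_i(t)$, the queue is

$$
q(t)=(S(t)-D)^+.\tag{2}
$$

This is the usual description of acknowledgement-clocked traffic [11], [13].

### C. Queue policies

A *flow-blind policy* chooses a number $M(t)\in\{0,1,\dots,\infty\}$ of signals in each round. The choice may be random, and may depend on $N$, $D$ and the entire past. Each signal independently falls on flow $i$ with probability $W_i(t)/S(t)$.

*Independent dropping* with probability $p(t)$ is the case where $M(t)$ is Poisson with mean $-S(t)\log(1-p(t))$. Flows are then hit independently, with probabilities $1-(1-p(t))^{W_i(t)}$. We consider two classes of this kind. Fix $\bar p\in(0,1)$.

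*RED with averaging.* The parameters are thresholds $0\le\underline b<\bar b$ and a weight $\gamma\in(0,1]$. Starting from $r(0)\ge0$,

$$
r(t+1)=(1-\gamma)r(t)+\gamma q(t),\qquad p(t)=f(r(t)).\tag{3}
$$

Here $f(r)=\rho(r-\underline b)^+$ for $r\le\bar b$, with $\rho=\bar p/(\bar b-\underline b)$. Beyond $\bar b$, the profile rises linearly to $f(2\bar b)=1$, as in [1].

*Instantaneous policies.* Here $p(t)=f(q(t))$, where $f$ is non-decreasing, $f(0)=0$, and $f(q)/q$ is non-decreasing on the set where $f<\bar p$. This class contains RED without averaging. It also contains the threshold policy, whether modelled by $f(q)=\mathbf 1\{q\ge q_{th}\}$ or by $f(q)=\min\{1,(q-q_{th})^+/D\}$. The latter signals about as many packets as exceed the threshold.

### D. Buffer requirement

The *buffer requirement* of a policy is

$$
\mathcal B=\inf\Big\{b:\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P\big(q(t)\notin(0,b]\big)\le\frac1D\Big\}.\tag{4}
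$$

The queue must be non-empty and at most $b$ in all but a fraction $1/D$ of the rounds. Let $\mathcal B_{\rm inst}$, $\mathcal B_{\rm avg}$ and $\mathcal B_{\rm all}$ be the infima of $\mathcal B$ over instantaneous policies, RED with averaging, and all flow-blind policies, respectively.

**Theorem 1.** *Let $D\to\infty$ and $N=D^{\nu+o(1)}$, where $\frac{1-k}{2-k}<\nu<1$. Put $w=D/N$. Then*

$$
\mathcal B_{\rm inst}=Nw^k\,D^{o(1)},\qquad
\mathcal B_{\rm avg}=\min\{Nw^k,\,w\sqrt N\}\,D^{o(1)},\qquad
\mathcal B_{\rm all}=\sqrt{Nw^{1+k}}\,D^{o(1)}.
$$

The theorem follows from Propositions 1–6. Three features of the model should be noted.

1. In [1] the RTT is held constant and the queue integrates the excess rate. Equation (2) instead includes the slowing of the sources by the queue. Our results are not statements about the fluid model of [1].
2. A signalled packet still counts in (2), as it does under explicit congestion notification. Slow start, timeouts and bursts within a round are not modelled.
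3. Round $t$ uses $r(t)$, since $r(t+1)$ is available only when the round ends. The lower bound on $\mathcal B_{\rm avg}$ relies on this ordering.

### E. Scaled variables and a priori bounds

Define

$$
\varepsilon=\alpha w^{k-1},\quad m=N\varepsilon,\quad Z_i=\frac{W_i}{w},\quad s_a=\frac1N\sum_iZ_i^a,\quad x_t=N(s_1(t)-1).
$$

The assumption on $\nu$ says that $m$ and $1/\varepsilon$ both grow as positive powers of $N$. We have $q(t)=wx_t^+$. In units of $w$, the three buffers in Theorem 1 are $m$, $\min\{m,\sqrt N\}$ and $\sqrt m$.

Put $G(z)=z+\varepsilon z^k$, $H(z)=\max\{\bar\beta z,1/w\}$ and $J=G-H$. Since $z\ge1/w$, we have $H(z)\le z\le G(z)\le(1+\alpha)z$. If $\chi_i$ indicates that flow $i$ is hit, then

$$
x_{t+1}-x_t=ms_k(t)-\sum_i\chi_iJ(Z_i).\tag{5}
$$

For independent dropping, define the *intensity* $u_t=-(w/\varepsilon)\log(1-p(t))$. For a general policy, regard $M(t)$ as known at the start of the round, and put $u_t=M(t)/(ms_1(t))$. In both cases the conditional hit probability $\pi_i$ is non-decreasing in $Z_i$, and

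$$
1-e^{-\varepsilon u_tZ_i}\le\pi_i\le\varepsilon u_tZ_i.
$$

Under independent dropping, one window has the transition operator

$$
P_u\phi(z)=e^{-\varepsilon uz}\phi(G(z))+(1-e^{-\varepsilon uz})\phi(H(z)).
$$

Positive constants $c,C$ do not depend on $N$, which is taken large. A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-K})$ for every $K$, uniformly in the round. It holds w.o.p. *on an event* if this is true of its failure intersected with that event.

Following [17], we write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\iota Y$ w.o.p. for every $\iota>0$. Polynomially many such bounds may be used simultaneously. Throughout,

$$
\ell=\lceil\varepsilon^{-1}\log^2N\rceil,
$$

and $\eta>0$ is an arbitrary, sufficiently small constant.

Given the past, the $\chi_i$ are independent or negatively associated [18]. Let the coefficients $c_i$ be determined by the past and have one sign within each round. For $|\lambda|\max_i|c_i|\le1$, the conditional expectation of $\exp(\lambda\sum_ic_i(\chi_i-\pi_i))$ is at most $\exp(\lambda^2\sum_ic_i^2\pi_i)$. Hence, for deterministic $L>0$ and $\Pi\ge1$,

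$$
\sum_{T\text{ rounds}}\ \sum_ic_i(\chi_i-\pi_i)\prec L\sqrt{\Pi T}\qquad\text{whenever } c_i\prec L\text{ and }\sum_i\pi_i\prec\Pi.\tag{6}
$$

One may always take $\Pi=N$. If $u_ts_1\prec1$, one may take $\Pi=m$.

**Lemma 1.** *Fix $a\ge1$ and positive constants $\underline u,\bar u$. The following hold at the end of a stretch of rounds, on the event that the stated condition holds throughout it. The constant $C_a$ does not depend on $\underline u$ or $\bar u$.*

1. *If $u\ge\underline u$ for $2\ell$ rounds, starting from $s_1\le N^{O(1)}$, then $\max_iZ_i\prec1$ and w.o.p. $s_a\le C_a\underline u^{-a/(2-k)}$.*
2. *If $u\le\bar u$ for $2\ell$ rounds, then $\max_iZ_i^{-1}\prec1$ and w.o.p. $s_{-a}\le C_a\bar u^{a/(2-k)}$. In particular, $s_k\ge s_{-1}^{-k}\ge c$ w.o.p.*
3. *If $u\le\bar u$ and $s_1\le2$ for $3\ell$ rounds, then $\max_iZ_i\prec1$.*

**Lemma 2.** *Let $U=64/\beta$. On the event $\{x_t\ge0,\ u_t\ge U\}$, w.o.p. $s_1(t+1)\le(1-\varepsilon)s_1(t)$.*

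**Lemma 3.** *Fix $0<u_-<u_+$ and $a\ge8$ with $\bar\beta^a\le1/2$. For locally Lipschitz $\phi$ on $[1/w,\infty)$, put*

$$
\|\phi\|=\operatorname{ess\,sup}_z\frac{|z\phi'(z)|}{z^a+z^{-a}}.
$$

*Then $\|P_{u_1}\cdots P_{u_n}\phi\|\le Ce^{-c\varepsilon n}\|\phi\|$ for all $n$ and all $u_1,\dots,u_n\in[u_-,u_+]$.*

All three lower bounds start from the following consequence. It says that a policy which holds a short queue also keeps the windows comparable.

**Lemma 4.** *Suppose that a flow-blind policy has $\mathcal B<wB$, where $B\le mN^{-\eta}$. The origin of time can be shifted so that*

$$
\Omega=\{0<x_t\le B\text{ for }-3\ell\le t\le\ell+1\}
$$

*has probability at least $1-N^{-c_0}$, with $c_0>0$ independent of $\eta$. On $\Omega$, for $0\le t\le\ell$, w.o.p.*

$$
u_t\le U,\qquad \sum_i\chi_iJ(Z_i)\ge cm,\qquad Z_i,\ Z_i^{-1},\ u_t^{-1}\prec1.\tag{7}
$$

*Proof.* Averaging (4) over the choice of origin gives an origin with $\mathbb P(\Omega^c)\le C\ell/D\le Cm^{-1}\log^2N$. By Lemma 2, an intensity $u_t\ge U$ would lower $x$ by at least $m>B$. So $u_t\le U$ on $\Omega$ for $-3\ell\le t\le\ell$.

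Lemma 1 now bounds the windows and gives $s_k\ge c$. The middle inequality in (7) follows from (5). Finally, (6) gives $cm\le\sum_i\chi_iJ(Z_i)\prec mu_t+\sqrt m$, so $u_t^{-1}\prec1$. ∎

## III. Compound TCP with RED policy

### A. Comparing two copies of the system

The total window is not a Markov process, because its drift depends on the distribution of the windows. That distribution need not be near an equilibrium. We remove its unknown evolution by taking the difference of two copies.

Consider independent dropping in the setting of Lemma 4. Let two copies share their history up to time $0$ and evolve independently afterwards. Primes refer to the second copy. We work on $\Omega\cap\Omega'$, which has probability $1-o(1)$, and over $T\le N^{-\eta}/\varepsilon$ rounds. Put

$$
y_t=x_t-x_t',\qquad \delta_t=m(u_t-u_t'),\qquad \Sigma_t=\max_{n\le t}\Big|\sum_{0\le j<n}\delta_j\Big|.
$$

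**Lemma 5.** *For $0\le t<T$,*

$$
y_{t+1}=y_t-h_t\delta_t+e_t+\zeta_t,\qquad e_t\prec\varepsilon\big(\Sigma_t+\sqrt{mT}\big).\tag{8}
$$

*Here $h_t$ is determined by the past, $h_t\ge\beta/2$ w.o.p., $h_t\prec1$, and $h_{t+1}-h_t\prec\varepsilon$. Given the past, $\zeta_t$ is a sum of independent centred terms of size $\prec1$, with total variance $mN^{o(1)}$.*

*Proof.* By (7), the floor in (1) is inactive. For any real $a$,

$$
P_uz^a=e^{-\varepsilon uz}z^a(1+\varepsilon z^{k-1})^a+(1-e^{-\varepsilon uz})\bar\beta^az^a.
$$

Expand in $\varepsilon$ to a sufficiently high fixed order. At the actual windows,

$$
P_uz^a-z^a=\varepsilon\sum_jc_j(u)z^{a_j}+O_\prec(N^{-5}).\tag{9}
$$

The sum is finite, its exponents do not depend on $N$, and its coefficients are polynomials in $u$ and $\varepsilon$. At $\varepsilon=0$ it equals $az^{a+k-1}-(1-\bar\beta^a)uz^{a+1}$. By (6) and (9), every moment $s_a$ changes by $O_\prec(\varepsilon)$ per round.

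Let $\Delta_a=N(s_a-s_a')$. Subtracting the equations for the two copies gives

$$
\Delta_a(t+1)-\Delta_a(t)=-h_a(t)\delta_t+\varepsilon\sum_jc_j(u_t')\Delta_{a_j}(t)+\zeta_a(t)+O_\prec(N^{-4}).\tag{10}
$$

Here $\zeta_a$ is the difference of the two centred noise terms. The coefficient $h_a$ comes from the divided differences of the $c_j$, and equals $(1-\bar\beta^a)s_{a+1}+O_\prec(\varepsilon)$. Thus $h_a\prec1$ and its increments are $\prec\varepsilon$.

Sum (10), using summation by parts for the first term and (6) for the noise. Since $T\varepsilon\le N^{-\eta}$,

$$
\max_{n\le t}|\Delta_a(n)|\prec\Sigma_t+\sqrt{mT}+N^{-\eta}\max_j\max_{n\le t}|\Delta_{a_j}(n)|.
$$

Iterate this $\lceil1/\eta\rceil$ times, and finish with the trivial bound $\Delta\prec N$. Only finitely many exponents occur. We obtain $\Delta_a(t)\prec\Sigma_t+\sqrt{mT}$ for every fixed $a$.

Now take $a=1$ in (10). We have $h_1=\beta s_2+O_\prec(\varepsilon)$ and $s_2\ge s_1^2\ge1$. Each copy contributes the variance $\sum_i\pi_i(1-\pi_i)J(Z_i)^2$, which is $mN^{o(1)}$ by (7). ∎

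### B. A necessary buffer size

**Proposition 1.** *For every choice of $\underline b,\bar b,\gamma$, RED with averaging has $\mathcal B\ge w\min\{m,\sqrt N\}N^{-\eta}$.*

*Proof.* Suppose not, and put

$$
B=\min\{m,\sqrt N\}N^{-\eta},\qquad T=\lfloor N^{-\eta}/\varepsilon\rfloor,\qquad R=\sqrt{mT}.
$$

For small $\eta$, the horizon $T$ is a positive power of $N$, and

$$
\varepsilon R\le\sqrt m\le B\le2N^{-\eta/2}R.\tag{11}
$$

*Step 1: reduction to an oscillator.* We have $|y_t|\le B$. Solve (8) for $\delta_t$ and sum by parts, noting that $1/h_t$ is bounded and has increments $\prec\varepsilon$. This gives

$$
\Sigma_T\prec B+R+N^{-\eta}(\Sigma_T+R).
$$

Hence $\Sigma_T\prec R$ and $e_t\prec\varepsilon R$.

By (7), both drop probabilities lie in $(0,\varepsilon U/w]$, so both copies use the affine part of the RED profile. Put $v_t=(r(t)-r'(t))/w$ and $K=N\rho w^2$. The mean value theorem gives $\delta_t=Kv_t(1+O(\varepsilon))$. Therefore

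$$
y_{t+1}=y_t-K_tv_t+e_t+\zeta_t,\qquad v_{t+1}=(1-\gamma)v_t+\gamma y_t,\tag{12}
$$

where $K_t=Kh_t(1+O(\varepsilon))$ is determined by the past and $K_{t+1}/K_t-1\prec\varepsilon$.

*Step 2: confinement bounds the energy.* Define

$$
E_t=y_t^2+K_tv_t^2/\gamma.
$$

Set $v_t=0$ for $t\le0$. By (12), $|v_t|\le B$ and $|v_{t+1}-v_t|\le2\gamma B$. By Step 1 and summation by parts, the partial sums of $Kv_t$ are $\prec R$. Comparing $v_t$ with the mean of its last $n$ values gives

$$
|v_t|\prec\frac{R}{Kn}+(n-1)\gamma B.
$$

Take $n=\lceil\sqrt{R/(K\gamma B)}\rceil$. Then $Kv_t^2/\gamma\prec RB$, and so

$$
E_t\prec RB\qquad(0\le t<T).\tag{13}
$$

*Step 3: little energy is dissipated.* For any real $y,v,L$,

$$
(y-Lv)^2+\frac L\gamma\big((1-\gamma)v+\gamma y\big)^2=y^2+\frac L\gamma v^2+L(L-2)v^2+L\gamma(y-v)^2.
$$

Apply this with $L=K_t$. By (12) and (13),

$$
E_{t+1}-E_t\ge K_t(K_t-2)v_t^2+2(y_t-K_tv_t)(e_t+\zeta_t)+(e_t+\zeta_t)^2-O_\prec(\varepsilon RB).\tag{14}
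$$

We claim that the first term on the right sums to at least $-O_\prec(RB)$. If $\gamma T\le\log^2N$, this follows from $2K_tv_t^2\le2\gamma E_t$ and (13).

Suppose instead that $\gamma T>\log^2N$. Since $r=\underline b+p/\rho$ with $\underline b\ge0$, the bounds (7) give $r(0)\prec r(T)$. Also $r(T)\le wB+e^{-\gamma T}r(0)$. Hence $r(T)\le2wB$, and

$$
mu_T\le2Nw\,p(T)\le4KB.
$$

It follows that $K\ge N^{\eta-o(1)}$. Thus $K_t\ge2$ and the first term is non-negative, which proves the claim.

*Step 4: the noise supplies too much energy.* The quantity $y_t-K_tv_t$ is determined by the past. It equals $y_{t+1}-e_t-\zeta_t$, so it is $\prec B$. By (6) and the bound on $e_t$, the second term in (14) sums to $O_\prec(RB)$.

Moreover, $(e_t+\zeta_t)^2\ge\zeta_t^2/2-e_t^2$ and $\sum_te_t^2\prec T\varepsilon^2R^2\le RB$. Summing (14) over $t\le T-2$ and using (13), we obtain

$$
\sum_{t\le T-2}\zeta_t^2\prec RB.
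$$

Each $\zeta_t^2$ has conditional mean $mN^{o(1)}$ and conditional variance at most $m^2N^{o(1)}$. By Chebyshev's inequality for martingales, the sum is at least $R^2N^{-o(1)}$ with probability $1-o(1)$. This contradicts the last inequality in (11). ∎

### C. A sufficient buffer size

For a target $B_0\ll N$, we use the thresholds

$$
\underline b=0,\qquad \rho=\frac{\varepsilon}{w^2B_0},\qquad \bar b=\bar p/\rho.\tag{15}
$$

Write $A_t=r(t)/w$ and $u_t=F(A_t)$. The function $F$ is non-decreasing. For $A=O(B_0)$ it satisfies $F(A)=(1+o(1))A/B_0$ and $F'(A)\le2/B_0$. Every flow is hit when $A\ge A^\dagger:=2\bar b/w$, and $A^\dagger\le N^{O(1)}$ for the targets used below.

**Proposition 2.** *With $B_0=N^{1/2+\eta}$ in (15), there is a weight $\gamma$ for which $\mathcal B\le CwB_0$.*

*Proof. Step 1: choice of the weight.* Jensen's inequality gives $s_1(t+1)\le s_1(t)+\varepsilon s_1(t)^k$. So $s_1^{1-k}$ rises by at most $1$ per round. Let $n=\lceil24NA^\dagger\rceil$, and choose $\bar s=N^{O(1)}$ with $\bar s^{1-k}-n\ge(\bar s/2)^{1-k}$. Set

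$$
\gamma=\frac{8A^\dagger}{nN\bar s}\le\frac1n.
$$

If $t\ge n$ and $s_1(t)\ge\bar s$, then $x\ge N\bar s/4$ in the preceding $n$ rounds. Hence $A_t\ge\gamma nN\bar s/8=A^\dagger$, and every flow is hit. After a deterministic transient we therefore have

$$
s_1\le2\bar s,\qquad A_t\le3N\bar s,\qquad |A_{t+1}-A_t|\le1/N.\tag{16}
$$

*Step 2: the average determines the queue.* By Lemma 1, choose constants $u_-<u_+$ such that, w.o.p., $2\ell$ rounds with $u\le2u_-$ give $s_1\ge2$, and $2\ell$ rounds with $u\ge u_+/2$ give $s_1\le1/2$.

Let $\hat x_t$ be $x_t$ clipped to $[0,N/2]$. We claim that for each integer $j\ge0$ there is a deterministic number $X_j$ with

$$
\hat x_t=X_j+O_\prec(\sqrt N)\qquad\text{on }\{|A_t-j|\le2\}.\tag{17}
$$

On this event, (16) gives $|A-j|\le3$ during the preceding $3\ell$ rounds. So we may take $X_j=N/2$ if $F(j)\le u_-$, and $X_j=0$ if $F(j)\ge u_+$.

In the remaining case, Lemma 1 bounds all windows during the last $\ell$ rounds. Over these rounds, couple the system to one with the constant intensity $F(j)$, using a common uniform variable for each flow and round. A flow first disagrees in a given round with probability at most $C\varepsilon Z_i/B_0$. The number of flows that ever disagree is therefore $\prec N/B_0\le\sqrt N$, and each has a window $\prec1$ in both systems.

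In the constant-intensity system the flows are conditionally independent, and their final windows have bounded moments of all orders. By Lemma 3, their final means are within $1/N$ of the mean obtained by starting from $z=1$. Rosenthal's inequality now proves (17).

*Step 3: the average settles.* Put $\Gamma=N^{1/2+\eta/2}$, and consider a stretch of polynomially many rounds on which (17) holds. Call $j$ *transient* if $|X_j-j|\ge\Gamma$.

We have $A_{t+1}-A_t=\gamma(x_t^+-A_t)$. Within distance $2$ of a transient $j$, the average thus moves in one fixed direction, by at least $\gamma$ per round. For the downward direction, note that $\hat x_t=x_t^+$ there, since either $j=O(B_0)$ or $X_j=0$.

The steps of $A$ are at most $1/N$, so it spends at most $1+2/\gamma$ rounds of the stretch in $[j-1,j+1]$. By (16), only polynomially many $j$ are relevant. For a sufficiently long stretch, these rounds form a fraction at most $1/(2D)$.

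In every other round, $A_t$ is within $1$ of some $j$ with $|X_j-j|<\Gamma$. This forces $u_-<F(j)<u_+$, so $cB_0\le j\le CB_0$. By (17), $0<x_t\le CB_0$. ∎

### D. Discussion

The proof of Proposition 1 separates two cases. A slow average does little damping over the $1/\varepsilon$ rounds in which the noise accumulates. A fast average follows the queue, so a short queue requires a steep profile. By (14), a steep profile gives no damping at all.

Proposition 2 attains the rule $D/\sqrt N=w\sqrt N$ of [11] in closed loop. We have not optimised its weight $\gamma$, which is very small. The other branch of $\mathcal B_{\rm avg}$ is attained in Proposition 4.

## IV. Compound TCP with RED in the absence of averaging

### A. A necessary buffer size

**Proposition 3.** *Every instantaneous policy has $\mathcal B\ge wmN^{-\eta}$.*

*Proof.* Suppose not. Take $B=mN^{-\eta}$, and use the two copies of Section III-A with $T=\lceil2/\eta\rceil+2$.

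By (7), both drop probabilities are below $\bar p$. If $x_t>x_t'$, the monotonicity of $f(q)/q$ gives $p'\le px_t'/x_t$, and hence $p-p'\ge py_t/B$. The opposite case is symmetric. Since $u_t^{-1}\prec1$ in both copies,

$$
|\delta_t|\ge N^{\eta-o(1)}|y_t|.\tag{18}
$$

We have $\delta_0=0$ and $y_1=\zeta_0$. By the Berry–Esseen inequality, $|y_1|\ge\sqrt mN^{-\eta/4}$ with probability $1-o(1)$. We show by induction that

$$
|y_{t+1}|\ge\frac\beta4|\delta_t|\ge N^{\eta/2}|y_t|\qquad(1\le t<T).
$$

If this holds at earlier times, then $\Sigma_t\le C|y_t|$ and $|y_t|\ge|y_1|$. Lemma 5 gives

$$
|y_t|+|e_t|+|\zeta_t|\prec N^{\eta/4}|y_t|.
$$

By (18), the term $h_t\delta_t$ dominates (8), which completes the induction. It follows that $|y_T|>N>B$, a contradiction. ∎

### B. A sufficient buffer size

**Proposition 4.** *With $B_0=mN^\eta$ in (15), RED without averaging has $\mathcal B\le CwB_0$. The same holds for RED with averaging weight $\gamma=1$.*

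*Proof.* The intensity is $F(x_t^+)$ in the first case and $F(x_{t-1}^+)$ in the second. Every flow is hit when the argument exceeds $A^\dagger$, so $x_t\le N^{O(1)}$ after a deterministic transient. The remaining statements hold w.o.p. over any later stretch of polynomial length.

While $s_1\le2$, the variable $x$ rises by at most $2m$ per round. Thus $x_t\ge3UB_0$ implies $x_{t-1}\ge2UB_0$, and so $u_t\ge U$ in both cases. By Lemma 2, within $\ell$ rounds we have $x_t\le4UB_0$, and this persists.

From then on $u_t\le5U$ and $s_1\le2$. After another $3\ell$ rounds, Lemma 1 gives $s_k\ge c$ and $\max_iZ_i\prec1$. By (5) and (6),

$$
x_{t+1}-x_t=ms_k+O_\prec(mu_t+\sqrt m).
$$

Every step is therefore $\prec m$. If $x_t\le mN^{\eta/2}$, then $u_t\le2N^{-\eta/2}$ and the step is at least $cm$. So $x$ passes $mN^{\eta/2}$ within another $\ell$ rounds, and then stays above half of that level. ∎

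### C. Remarks

Propositions 1–4 prove the first two assertions of Theorem 1. They have the following consequences, up to factors $D^{o(1)}$.

1. Without averaging, the smallest buffer corresponds to a fraction $w^{k-1}$ of the RTT. For a given window it does not improve with the number of flows.
2. With averaging, the fraction is $\min\{w^{k-1},N^{-1/2}\}$.
3. Averaging gains a power of $D$ if and only if $\nu>2(1-k)/(3-2k)$. The crossover is at $N=D^{1/3}$ for default Compound and at $N=D^{2/3}$ for Reno.

## V. General flow-blind queue policies

### A. A limit for every policy

A policy may fix the number of signals exactly. It still cannot choose which windows they reduce, and its own signals keep the windows unequal.

**Proposition 5.** *Every flow-blind policy has $\mathcal B\ge w\sqrt mN^{-\eta}$.*

*Proof.* Suppose not, and apply Lemma 4 with $B=\sqrt mN^{-\eta}$. Put

$$
\Theta(t)=\frac1N\sum_i(Z_i(t)-1)^2,\qquad T=\lceil N^{-\eta/2}/\varepsilon\rceil.
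$$

We first show that $\max\{\Theta(0),\Theta(T)\}\ge N^{-\eta}$ w.o.p. on $\Omega$. By (7), at least $mN^{-o(1)}$ flows are hit in each round. Over $T$ rounds, growth multiplies a window by at most $1+o(1)$. Since the windows stay in the range (7), each flow is hit $O(\log N)$ times. Hence at least $N^{1-\eta/2-o(1)}$ distinct flows are hit.

If $\Theta(0)<N^{-\eta}$, at most $CN^{1-\eta}$ flows started above $\bar\beta^{-1/2}$. Every other flow that is hit ends below $\bar\beta^{1/2}+o(1)$. Then $\Theta(T)\ge N^{-\eta/2-o(1)}$, as required.

Fix $0<\iota\ll\eta$. For one of the rounds $t\in\{0,T\}$, with probability at least $1/3$,

$$
\Theta(t)\ge N^{-\eta},\quad N^{-\iota}\le Z_i\le N^\iota,\quad mN^{-\iota}\le M(t)\le2Um,\quad 0<x_t\le B.
$$

Condition on such a state, including $M=M(t)$. The loss $Y=\sum_i\chi_iJ(Z_i)$ is a symmetric function of $M$ independent signals. Given that the first signal falls on flow $I$, its expectation is a constant plus

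$$
J(Z_I)\Big(1-\frac{Z_I}{Ns_1}\Big)^{M-1}=\beta Z_I+O(\varepsilon N^{2\iota}).
$$

Each flow is chosen with probability at least $N^{-1-\iota}/2$, so

$$
\operatorname{Var}Z_I\ge\tfrac12N^{-\iota}\big(\Theta(t)-(x_t/N)^2\big)\ge\tfrac14N^{-\eta-\iota}.
$$

The centred conditional expectations of $Y$ given the individual signals are orthogonal. For small $\eta$, Bessel's inequality therefore gives $\operatorname{Var}Y\ge cmN^{-\eta-2\iota}$, which is much larger than $B^2$.

Changing one signal changes $Y$ by at most $CN^\iota$. By the bounded differences inequality, the fourth central moment of $Y$ is at most $Cm^2N^{4\iota}$. For an independent copy $Y'$, the Paley–Zygmund inequality gives

$$
\mathbb P(|Y-Y'|>B)\ge cN^{-2\eta-8\iota}.
$$

Thus $Y$ misses any given interval of length $B$ with at least half this probability. By (5), $\mathbb P(\Omega^c)\ge cN^{-2\eta-8\iota}$. For small $\eta$ this contradicts Lemma 4. ∎

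### B. A policy that attains the limit

We use independent dropping with intensities in a fixed interval $[u_-,u_+]$. Choose $u_+=8/\beta$. We claim that $u_-$ can be chosen so that every probability measure $\mu$ obeying the moment bounds of Lemma 1, with $\underline u=u_-$ and $\bar u=u_+$, satisfies

$$
\begin{aligned}
\mu(z^k)-\beta u_+\mu(z^2)&\le-1&&\text{if }\mu(z)\ge1/2,\\
\mu(z^k)-\beta u_-\mu(z^2)&\ge c&&\text{if }\mu(z)\le2.
\end{aligned}\tag{19}
$$

The first line follows from Jensen's inequality. For the second, $\mu(z^k)$ has a positive lower bound that does not involve $u_-$. Hölder's inequality gives, for $a>2$,

$$
\mu(z^2)\le\mu(z)^{\frac{a-2}{a-1}}\mu(z^a)^{\frac1{a-1}}\le Cu_-^{-\frac a{(a-1)(2-k)}}.
$$

Since $k<1$, the exponent has absolute value below $1$ for large $a$. So $u_-\mu(z^2)\to0$ as $u_-\to0$, which proves the claim.

The policy predicts the next queue and steers it to a target $B_0$, as in minimum-variance control [16]. The router maintains a model distribution by

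$$
\mu_0=\delta_1,\qquad \mu_{t+1}=\mu_tP_{u_t}.
$$

Let $d_u(z)=P_uz-z$ be the drift of one window. The router chooses $u_t\in[u_-,u_+]$ to minimise

$$
|x_t+N\mu_t(d_u)-B_0|.\tag{20}
$$

It needs the parameters of the model and the total window, but no individual window.

**Proposition 6.** *With $B_0=\sqrt mN^\eta$, this policy has $\mathcal B\le2wB_0$.*

*Proof.* We consider large $t$. By (A1), the moment bounds of Lemma 1 hold for $\mu_t$, and Lemma 1 applies to the real windows.

Let $\Xi_t=\sum_i\delta_{Z_i(t)}-N\mu_t$, a signed measure of total mass zero. For every test function $\phi$,

$$
\Xi_{t+1}(\phi)=\Xi_t(P_{u_t}\phi)-\int\phi'(z)\sum_i(\chi_i-\pi_i)\mathbf 1\{H(Z_i)<z\le G(Z_i)\}\,dz.
$$

As $z$ varies, the inner sum runs over at most $2N+1$ different sets of flows. By (6), it is $\prec\sqrt m$ uniformly in $z$. It vanishes unless $z$ and $1/z$ are $\prec1$. The integral is therefore $\prec\sqrt m$, simultaneously for all $\phi$ with $\|\phi\|\le1$.

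Iterate over the last $\ell$ rounds. Lemma 3 holds for every sequence of intensities, so it applies to the random sequence chosen by the policy. We obtain

$$
\sup_{\|\phi\|\le1}|\Xi_t(\phi)|\prec\sqrt m/\varepsilon.
$$

Since $\|z\|\le1$ and $\|d_u\|\le C\varepsilon$, it follows that

$$
\mu_t(z)=s_1(t)+O_\prec(m^{-1/2}),\qquad x_{t+1}=x_t+N\mu_t(d_{u_t})+O_\prec(\sqrt m).
$$

The moment bounds give $N\mu_t(d_u)=m(\mu_t(z^k)-\beta u\mu_t(z^2)+o(1))$, which is $O(m)$. If $|x_t-B_0|\le N/4$, then by (19) the available drifts include $[-cm,cm]$. Otherwise, a drift of size between $cm$ and $Cm$ towards $B_0$ is available. In both cases

$$
|x_{t+1}-B_0|\le(|x_t-B_0|-cm)^++O_\prec(\sqrt m).
$$

Starting from $|x|\le CN$, after $\ell$ rounds we have $x_t-B_0\prec\sqrt m$. Hence $0<x_t\le2B_0$ w.o.p. ∎

This completes the proof of Theorem 1.

### C. A proportional-integral policy

A much simpler policy suffices over part of the range. Let $[\,\cdot\,]$ denote clipping to the interval $[u_-,u_+]$ of (19), and let $\sigma_t$ be $x_t-B_0$ clipped to $[-m,m]$. Consider independent dropping with

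$$
u_{t+1}=\Big[u_t+\frac\kappa m\big(x_{t+1}-x_t+\lambda\sigma_t\big)\Big].\tag{21}
$$

This is the PI update of [6], [15] with a clipped error term. Idle capacity counts as a negative queue.

**Proposition 7.** *Put $\omega=\sqrt m+\varepsilon m$ and $B_0=\omega N^\eta$. There are constants $\kappa,\lambda>0$, depending only on $\alpha,\beta,k$, for which (21) has $\mathcal B\le2wB_0$.*

*Proof.* Put $g_t=s_k(t)$ and $h_t=\beta s_2(t)$. For large $t$, Lemma 1 gives $c\le g_t,h_t\le C$ w.o.p. By (6) and (9), both change by $O_\prec(\varepsilon)$ per round, and

$$
x_{t+1}-x_t=m(g_t-h_tu_t)+O_\prec(\omega).
$$

Fix $\kappa$ with $\kappa C\le1$. The map $u\mapsto[u+\kappa(g_t-h_tu+\lambda\sigma_t/m)]$ contracts by a factor $1-c$. Its fixed point is $u_t^\circ=[(g_t+\lambda\sigma_t/m)/h_t]$. Thus $e_t=m|u_t-u_t^\circ|$ satisfies

$$
e_{t+1}\le(1-c)e_t+C\lambda|\sigma_{t+1}-\sigma_t|+O_\prec(\omega).
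$$

Take $\lambda$ small. If $|x_t|\le N/2$, then (19) shows that $u_t^\circ$ is not clipped, so $m(g_t-h_tu_t^\circ)=-\lambda\sigma_t$. If $|x_t|>N/2$, then (19) shows that this drift points towards $B_0$ and has size at least $\lambda m$. In that case $\sigma_{t+1}=\sigma_t$. In both cases,

$$
\begin{aligned}
|x_{t+1}-B_0|&\le|x_t-B_0|-\lambda|\sigma_t|+Ce_t+O_\prec(\omega),\\
|\sigma_{t+1}-\sigma_t|&\le\lambda|\sigma_t|+Ce_t+O_\prec(\omega).
\end{aligned}
$$

Put $L_t=|x_t-B_0|+C'e_t$. Choosing first $C'$ large and then $\lambda$ small gives

$$
L_{t+1}\le L_t-\tfrac\lambda2|\sigma_t|-e_t+O_\prec(\omega)\le L_t-c\min\{L_t,m\}+O_\prec(\omega).
$$

The ratio $m/\omega$ is a positive power of $N$. Starting from $L\le CN$, we therefore have $L_t\prec\omega$ after $\ell$ rounds. ∎

### D. Remarks

1. The PI policy attains the limit of Proposition 5 when $\varepsilon m\le\sqrt m$. Up to constants, this is the range $N\le w^{3(1-k)}$.
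2. The best RED exceeds that limit by the factor $\min\{\sqrt m,\varepsilon^{-1/2}\}D^{o(1)}$, which is a positive power of $D$ throughout the range of Theorem 1.
3. For default Compound with $N=D^{1/2}$, the three buffers have exponents $7/8$, $3/4$ and $11/16$. For Reno with $N=D^{3/4}$, the exponents are $3/4$, $5/8$ and $1/2$.

## VI. Conclusions

In the single-link window model, and in the regime of Theorem 1, three quantities determine the buffer. An instantaneous policy must absorb the growth of all windows in one round. RED with averaging may instead absorb the stationary fluctuation of $N$ independent windows, and it cannot improve on the smaller of these two. An optimal flow-blind policy must absorb only the randomness of one round of losses.

The doubts about averaging raised in [1] thus carry over to the buffer exponent when $N\le w^{2(1-k)}$, but not when $N$ is larger by a power of $D$. Memory of a different form reduces the exponent over the whole range.

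### A. Avenues for future work

Theorem 1 identifies exponents. It gives no constants, and hence no numerical prediction for networks as small as those simulated in [1]. Our lower bounds for RED use the fact that the profile vanishes at an empty queue, and do not cover profiles with a tuned positive offset. Heterogeneous RTTs, several bottlenecks, and the trade-off between buffer size and convergence time are also not treated here.

## Appendix

### A. Proof of Lemma 1

*Parts 1 and 2.* Let $Z'$ be the next value of a window that equals $z$ and is hit with probability $\pi$. We show that

$$
\begin{aligned}
\mathbb EZ'^a-z^a&\le-c\varepsilon\big(z^a-\tfrac12C_a\underline u^{-a/(2-k)}\big)&&\text{if }u\ge\underline u,\\
\mathbb EZ'^{-a}-z^{-a}&\le-c\varepsilon\big(z^{-a}-\tfrac12C_a\bar u^{a/(2-k)}\big)&&\text{if }u\le\bar u,
\end{aligned}\tag{A1}
$$

where only $c$ depends on $\underline u$ or $\bar u$.

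For the first line, put $z_0=C'\underline u^{-1/(2-k)}$ with $C'$ large. If $z\ge z_0$, the drift is at most

$$
z^a\big(C\varepsilon z^{k-1}-(1-\bar\beta^a)\pi\big).
$$

Since $\pi\ge\frac12\min\{1,\varepsilon\underline uz\}$, this is at most $-\varepsilon z_0^{k-1}z^a$. If $z<z_0$, the drift is at most $C\varepsilon z_0^{a+k-1}$. These two bounds give the first line.

For the second line, the drift is at most

$$
\varepsilon z^{-a}\big(C\bar uz-c'(1-\pi)z^{k-1}\big).
$$

Put $z_0=c''\bar u^{-1/(2-k)}$ with $c''$ small. The drift is at most $-\frac14c'\varepsilon z_0^{k-1}z^{-a}$ for $z\le z_0$, and at most $C\varepsilon z_0^{k-1-a}$ otherwise. This proves (A1).

Kill the process when the assumed condition first fails. After $\ell$ rounds, (A1) bounds $\mathbb EZ_i^{\pm a}$ for the killed process by a constant, with the sign appropriate to each part. This holds for every fixed $a$, so Markov's inequality and a union bound give $\max_iZ_i^{\pm1}\prec1$.

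Now average (A1) over the flows and iterate over the last $\ell$ rounds. By (6) with $\Pi=N$, the accumulated noise is $\prec\sqrt{\ell/N}$. This is a negative power of $N$, and the bounds on $s_{\pm a}$ follow.

*Part 3.* By part 2, we may also kill the process if $s_k<c$ during the last $\ell$ rounds. Put

$$
Y=\frac1N\sum_i\chi_iJ(Z_i),\qquad \Lambda=\frac1N\sum_i\pi_iZ_i.
$$

Then $Y\le2(1+\alpha)$, and its conditional mean is at most $(1+\alpha)\Lambda$. Both $\pi_i$ and $Z_i^{a-1}$ are non-decreasing in $Z_i$. Chebyshev's sum inequality with weights $Z_i$ gives

$$
\frac1N\sum_i\pi_iZ_i^a\ge\frac{s_a\Lambda}{s_1}\ge\frac{s_a\Lambda}2.
$$

Write $\mathbb E_t$ for expectation given the past. Using $G(z)^a-H(z)^a\ge(1-\bar\beta^a)z^a-1$, we get

$$
\mathbb E_ts_a(t+1)\le s_a-c\Lambda s_a+C\varepsilon(s_{a+k-1}+1).
$$

Also $s_a(t+1)\le(1+\alpha)^as_a$, and $e^{\theta Y}\le1+2\theta Y$ for small $\theta>0$. For sufficiently small $\theta$, therefore,

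$$
\mathbb E_t\big[s_a(t+1)e^{\theta Y}\big]\le s_a+C\varepsilon(s_{a+k-1}+1).
$$

Let $\Phi_t=s_a(t)e^{-\theta s_1(t)}$. We have $s_1(t+1)=s_1+\varepsilon s_k-Y$ and $s_k\ge c$. Moreover, $z^{a+k-1}\le\delta z^a+C_\delta$ for every $\delta>0$. Hence

$$
\mathbb E_t\Phi_{t+1}\le(1-c\varepsilon)\Phi_t+C\varepsilon.
$$

Initially $\Phi\le(2N)^a$, so after $\ell$ rounds the killed process has $\mathbb Es_a\le C$. Since $\max_iZ_i\le(Ns_a)^{1/a}$ and $a$ is arbitrary, part 3 follows. ∎

### B. Proof of Lemma 2

W.o.p. there are at least $Ums_1/2$ signals. Call a flow *large* if $Z_i\ge1/2$. Since $s_1\ge1$, large flows carry at least half of the total window $Ns_1$.

Reveal the signals one at a time. Until large flows with total window $Ns_1/4$ have been hit, each signal hits a new large flow with probability at least $1/4$. By Chernoff's bound, w.o.p. the large flows that are hit have total window at least

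$$
\min\{Ns_1/4,\ Ums_1/32\}=Ums_1/32.
$$

They lose a fraction $\beta$ of it, which is at least $2ms_1$. The total growth is at most $ms_k\le ms_1$. ∎

### C. Proof of Lemma 3

We use the method of Hairer and Mattingly [19], [20], which combines a gradient bound with a Lyapunov function. Related estimates for the continuous-time TCP process with a constant loss rate appear in [21].

Put $\Psi(z)=z^a+z^{-a}$. By (A1), $P_u\Psi\le(1-c\varepsilon)\Psi+C\varepsilon$. Hence every product $\mathcal P$ of $n$ transition operators satisfies

$$
\mathcal P\Psi\le e^{-c\varepsilon n}\Psi+C_0,\qquad C_0\ge1.\tag{A2}
$$

In this proof we replace the denominator in $\|\cdot\|$ by $C_*+\Psi$, with $C_*$ a large constant. This gives an equivalent seminorm.

*Step 1: a gradient bound.* With $\pi=1-e^{-\varepsilon uz}$,

$$
z(P_u\phi)'=(1-\pi)zG'\phi'(G)+\pi zH'\phi'(H)-\varepsilon uz(1-\pi)\big(\phi(G)-\phi(H)\big).
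$$

Let $\|\phi\|=1$. We have $zG'/G\le1-c\varepsilon z^{k-1}$ and $zH'/H\le1$. The first two terms are therefore bounded in absolute value by

$$
C_*\big(1-c(1-\pi)\varepsilon z^{k-1}\big)+P_u\Psi.
$$

This is at most $(1-c\varepsilon)(C_*+\Psi)$, after decreasing $c$. Indeed, $P_u\Psi\le(1-c\varepsilon)\Psi$ outside a fixed compact subset of $(0,\infty)$. On that subset, a large $C_*$ absorbs the error $C\varepsilon$.

The third term is at most $\pi|\phi(G)-\phi(H)|$, and hence at most

$$
\pi\big(CC_*+G(z)^a/a+(\bar\beta z)^{-a}/a\big).
$$

Let $L$ be a large constant. For $z\le1/L$, this is at most $C\varepsilon L^{-1}(C_*+\Psi)$, and it is absorbed by the contraction just obtained.

For $z\ge L$, we have $G(z)^a/a\le z^a/4$, while

$$
P_u\Psi-\Psi\le z^a(C\varepsilon z^{k-1}-\pi/2)+C\pi.
$$

Since $\pi\ge c\varepsilon$ there, the three terms again total at most $(1-c\varepsilon)(C_*+\Psi)$.

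For $1/L<z<L$, the third term is at most $C\varepsilon\operatorname{osc}_I\phi$, where $I=[\bar\beta/L,(1+\alpha)L]$. Altogether,

$$
\|P_u\phi\|\le(1-c\varepsilon)\|\phi\|+C\varepsilon\operatorname{osc}_I\phi.
$$

For $\theta\in(0,1]$, define

$$
|\phi|_\theta=\sup_{z,z'}\frac{|\phi(z)-\phi(z')|}{2+\theta\Psi(z)+\theta\Psi(z')}.
$$

By (A2), $\operatorname{osc}_I\mathcal P\phi\le C|\phi|_\theta$ for every product $\mathcal P$. Iteration gives

$$
\|\mathcal P\phi\|\le e^{-c\varepsilon n}\|\phi\|+C_1|\phi|_\theta,\tag{A3}
$$

with $C_1\ge1$ independent of $n$ and $\theta$.

*Step 2: reaching a small interval.* Fix $\delta\in(0,1/2)$. Let $n=\lceil t_1/\varepsilon\rceil$, with $t_1$ so large that $e^{-c\varepsilon n}\le1/4$ and $t_1>1+1/(1-k)$. We claim that, from any $z$ with $\Psi(z)\le8C_0$, the window lies in $[1-\delta,1+\delta]$ after $n$ rounds with probability at least some $\varkappa\in(0,1)$ independent of $N$.

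Consider the paths with exactly $j$ hits, all within a block of $\lceil\delta'/\varepsilon\rceil$ rounds that ends $\lceil1/((1-k)\varepsilon)\rceil$ rounds before time $n$. For fixed $j$, these paths stay in a fixed compact subset of $(0,\infty)$. There, a round without a hit adds $(1-k)\varepsilon+O(\varepsilon^2)$ to $z^{1-k}$.

The final value of $z^{1-k}$ is therefore $1+O(\bar\beta^{j(1-k)}+\delta')+o(1)$. The window ends in the required interval if $j$ is large and $\delta'$ is small. There are at least $c\varepsilon^{-j}$ such paths, each with probability at least $c\varepsilon^j$. This proves the claim.

*Step 3: contraction.* Put $\theta=\varkappa/(4C_0)$, and let $\mathcal P$ have the length $n$ of Step 2.

If $\Psi(z)+\Psi(z')\le8C_0$, couple the two final windows so that both lie in $[1-\delta,1+\delta]$ with probability at least $\varkappa$. By (A2),

$$
|\mathcal P\phi(z)-\mathcal P\phi(z')|\le\varkappa C_2\delta\|\phi\|+(2-\varkappa)|\phi|_\theta,
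$$

where $C_2\ge1$ does not depend on $\delta$.

If $\Psi(z)+\Psi(z')>8C_0$, then (A2) at least halves the expected sum of the two values of $\Psi$. This contracts $2+\theta\Psi(z)+\theta\Psi(z')$ by the factor $1-\varkappa/4$. Combining the two cases,

$$
|\mathcal P\phi|_\theta\le(1-\varkappa/4)|\phi|_\theta+\varkappa C_2\delta\|\phi\|.
$$

Take $\delta=1/(16C_1C_2)$. With (A3), this shows that $\mathcal P$ contracts the seminorm $|\phi|_\theta+2\varkappa C_2\delta\|\phi\|$ by the factor $1-\varkappa/8$.

That seminorm is equivalent to $\|\phi\|$, because $|\phi(z)-\phi(1)|\le C\Psi(z)\|\phi\|$. Splitting an arbitrary product into blocks of length $n$, and using (A3) for the remainder, proves the lemma. ∎

## References

[1] S. Manjunath and G. Raina, "Compound TCP with Random Early Detection (RED): stability, bifurcation and performance analyses," arXiv:1907.06302, 2019.

[2] J. Gettys and K. Nichols, "Bufferbloat: dark buffers in the Internet," *Communications of the ACM*, vol. 55, 2012.

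[3] S. Floyd and V. Jacobson, "Random early detection gateways for congestion avoidance," *IEEE/ACM Transactions on Networking*, vol. 1, 1993.

[4] K. Tan, J. Song, Q. Zhang and M. Sridharan, "A Compound TCP approach for high-speed and long distance networks," *Proc. IEEE INFOCOM*, 2006.

[5] C. V. Hollot, V. Misra, D. Towsley and W. Gong, "A control theoretic analysis of RED," *Proc. IEEE INFOCOM*, 2001.

[6] C. V. Hollot, V. Misra, D. Towsley and W. Gong, "Analysis and design of controllers for AQM routers supporting TCP flows," *IEEE Transactions on Automatic Control*, vol. 47, 2002.

[7] S. H. Low, F. Paganini, J. Wang, S. Adlakha and J. C. Doyle, "Dynamics of TCP/RED and a scalable control," *Proc. IEEE INFOCOM*, 2002.

[8] P. Tinnakornsrisuphap and A. M. Makowski, "Limit behavior of ECN/RED gateways under a large number of TCP flows," *Proc. IEEE INFOCOM*, 2003.

[9] D. R. McDonald and J. Reynier, "Mean field convergence of a model of multiple TCP connections through a buffer implementing RED," *Annals of Applied Probability*, vol. 16, 2006.

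[10] J. Reynier, "A simple stability condition for RED using TCP mean-field modeling," arXiv:cs/0609014, 2006.

[11] G. Appenzeller, I. Keslassy and N. McKeown, "Sizing router buffers," *Proc. ACM SIGCOMM*, 2004.

[12] G. Raina and D. Wischik, "Buffer sizes for large multiplexers: TCP queueing theory and instability analysis," *Proc. Next Generation Internet Networks*, 2005.

[13] B. Spang, S. Arslan and N. McKeown, "Updating the theory of buffer sizing," arXiv:2109.11693, 2021.

[14] W. Lautenschlaeger and A. Francini, "Global synchronization protection for bandwidth sharing TCP flows in high-speed links," *Proc. IEEE HPSR*, 2015.

[15] R. Pan et al., "PIE: a lightweight control scheme to address the bufferbloat problem," *Proc. IEEE HPSR*, 2013.

[16] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[17] L. Erdős, A. Knowles and H.-T. Yau, "Averaging fluctuations in resolvents of random band matrices," *Annales Henri Poincaré*, vol. 14, 2013.

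[18] D. Dubhashi and D. Ranjan, "Balls and bins: a study in negative dependence," *Random Structures & Algorithms*, vol. 13, 1998.

[19] M. Hairer and J. C. Mattingly, "Spectral gaps in Wasserstein distances and the 2D stochastic Navier–Stokes equations," *Annals of Probability*, vol. 36, 2008.

[20] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

[21] J.-B. Bardet, A. Christen, A. Guillin, F. Malrieu and P.-A. Zitt, "Total variation estimates for the TCP process," *Electronic Journal of Probability*, vol. 18, 2013.
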